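# Local Minima of the Softmax Bottleneck from a Fitting-Error Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a network with one wide layer can have bad local minima when its last hidden layer is narrower than the number of classes. We study cross-entropy with weight decay $\lambda$, linearly independent feature vectors with arbitrary labels in $K$ classes, and a linear bottleneck of width $d$. First, we bound the fitting error, which is the gap between model risk and empirical risk, through the back-propagated gradients. We deduce that, with an unpenalized output bias and small $\lambda$, every local minimum classifies the whole training set correctly, for every $d\ge1$. For $d=1$ an inverse-polynomial $\lambda$ suffices, and local search succeeds in polynomial time. Next, we show that for each fixed $d\ge2$ the worst-case threshold on data of polynomial size and conditioning is $K^{-\Theta(K)}$. Widening the bottleneck can therefore create bad local minima. Finally, we remove the bias. For every $2\le d\le K-2$ there is then a fixed data set that has a bad local minimum for all sufficiently small $\lambda$.

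**Keywords:** deep learning, softmax bottleneck, loss landscape, model risk, fitting error.

## 1 Introduction

A classical explanation for the trainability of neural networks is that one sufficiently wide layer removes bad local minima [2–5]. These results assume a pyramidal shape: after the wide layer, the widths never increase on the way to the output. Language models and other classifiers with many labels violate this assumption. Their last hidden layer has a width $d$ far below the number $K$ of classes, which is known as the softmax bottleneck [6].

For hard labels, the bottleneck does not limit what can be represented. Width two suffices for any labelling, and width one suffices if the output layer has a bias. Whether training finds such a representation is a separate question. Godey and Artzi [7] show that most of the gradient with respect to the logits is lost in the bottleneck, and they argue that this obstructs optimization. To our knowledge it has remained open whether the guarantee for wide networks survives a bottleneck.

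We settle this question for a linear bottleneck trained with cross-entropy and small weight decay. Our starting point is the decomposition of Qi [1]. It compares the empirical risk with the *model risk*, the loss that the model expects under its own predictions, and it relates their gap, the *fitting error*, to the back-propagated gradient. The bound in [1] also contains a term for the part of the residual that the gradient does not see. Behind a bottleneck that term need not be small, so we bound the fitting error without bounding the residual. At a stationary point the fitting error equals the weight-decay penalty, so this bounds the norm of the parameters. With a small norm, any misclassified sample gives a direction of negative curvature.

Let $n$ be the number of samples, let the eigenvalues of their feature Gram matrix lie in $[1/s,s]$, and let $C$ denote an absolute constant. The results are as follows.

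- With an output bias and $\lambda\le(ns)^{-CK}$, every local minimum fits all labels, at every width (Theorem 2).
- At width one, $\lambda\le(ns)^{-C}$ suffices, and local search needs polynomially many steps (Theorem 2 and Corollary 2).
- At every fixed width $d\ge2$, the factor $K$ in the exponent is necessary (Theorem 3).
- Without the bias there is no threshold at all. Bad local minima can persist as $\lambda\to0$ at every width $2\le d\le K-2$ (Theorem 4).

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 bounds the fitting error, and Section 5 turns this into a bound on the empirical risk. Section 6 constructs the bad local minima. Section 7 draws consequences for deep networks and training algorithms, and Section 8 concludes.

## 2 Related Work

The use of linearly independent features to exclude bad local minima goes back to Gori and Tesi [2]. It was extended to networks with one wide layer in [3–5], always with a pyramid above that layer. For linear networks, the squared loss has no bad local minima even with a bottleneck [8]. For a general differentiable convex loss, this is known when there is no bottleneck [9], and it can fail when there is one [10].

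A second line of work treats the last-layer features as free variables. In our notation this is the case of an identity Gram matrix. Zhu et al. [11] prove that the regularized cross-entropy landscape is benign for $d>K$, and [12] covers $d=K$. For more classes than dimensions, [13, 14] describe the global minimizers under spherical constraints. We allow any positive definite Gram matrix, and both of our counterexamples exploit this freedom.

Demeter et al. [15] observed that a class whose weight vector lies inside the convex hull of the others can never be predicted. Grivas et al. [16] found such classes to be rare in trained models. Theorem 4 shows that they can occur at a local minimum even when the class makes up most of the training set.

Several ingredients are borrowed. Model risk, fitting error and the structural matrix come from [1]. Moving the representation of a single sample through a wide layer is the standard device of [2–4]. Testing the Hessian by perturbing both factors of a product is standard in low-rank optimization, as in [11]. Exponentially large weights are a classical feature of threshold functions in high dimension [17], and Theorem 3 uses a many-class analogue in fixed dimension.

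## 3 Preliminaries

There are $n$ samples with labels $y_i$ in $K\ge2$ classes, and every class occurs. A wide layer assigns to sample $i$ a feature vector $\varphi_i\in\mathbb R^m$. The bottleneck and the output layer compute
$$h_i=U\varphi_i\in\mathbb R^d,\qquad z_{ij}=\langle w_j,h_i\rangle+b_j,\qquad p_{ij}=\frac{e^{z_{ij}}}{\sum_k e^{z_{ik}}}.$$
Let $W$ be the matrix with columns $w_j$. Norms are Euclidean or Frobenius. The loss of sample $i$ is $\ell_i=-\log p_{iy_i}$, and the training objective is
$$J=L+\Pi,\qquad L=\sum_i\ell_i,\qquad \Pi=\frac\lambda2\big(\|U\|^2+\|W\|^2\big).$$
The bias is not penalized. The *bias-free* objective fixes $b=0$ and appears only in Theorem 4.

The *margin* of sample $i$ over a class $j\ne y_i$ is $z_{iy_i}-z_{ij}$. A sample is correctly classified if all its margins are positive.

Put $r_{ij}=\mathbf 1_{j=y_i}-p_{ij}$. The back-propagated gradients are
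$$G_i=\sum_j r_{ij}w_j,\qquad D_j=\sum_i r_{ij}h_i,\qquad \beta_j=\sum_i r_{ij},$$
and they give
$$\nabla_UJ=\lambda U-\sum_iG_i\varphi_i^\top,\qquad \nabla_{w_j}J=\lambda w_j-D_j,\qquad \nabla_{b_j}J=-\beta_j. \tag{1}$$

**Definition 1 (Model risk and fitting error).** The model risk is $\sum_iH(p_i)$, where $H$ is Shannon entropy. The signed fitting error is
$$\Phi=\sum_iH(p_i)-L=\sum_{i,j}r_{ij}z_{ij}=\sum_{i,j}p_{ij}(z_{iy_i}-z_{ij}). \tag{2}$$
These are the quantities of [1], summed over the samples and with the sign retained.

**Definition 2 (Structural matrix).** The structural matrix is $S=(\langle\varphi_i,\varphi_{i'}\rangle)_{i,i'}$, the Gram matrix of the gradients of any one bottleneck unit. We assume $s^{-1}I\preceq S\preceq sI$ for some $s\ge1$.

**Definition 3 (Stationary and stable points).** A point is *$\lambda$-stationary* if $\|\nabla J\|\le\lambda^2$. It is *$\lambda$-stable* if also $\nabla^2J\succeq-\lambda I$. Every local minimum is $\lambda$-stable.

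We write
$$\Lambda=\log(1/\lambda),\qquad \rho^2=1+\|U\|^2+\|W\|^2.$$
The notation $X\lesssim Y$ means $X\le(ns)^CY$ for an absolute constant $C$. Note that $2\le K\le n$. In Sections 4 and 5, "$\lambda$ is small" means $\lambda\le(ns)^{-C}$ for a sufficiently large absolute constant $C$.

The proofs use two standard facts.

**Lemma 1.**

1. (Gibbs' inequality.) For every probability vector $q$, $\ \log\sum_je^{a_j}\ge H(q)+\sum_jq_ja_j$.
2. If $0<p\le1$ and $\lambda\le1/e$, then $p\log(1/p)\le\max(p,\lambda)\Lambda$.

## 4 Bound on Fitting Error

We begin with two lemmas. The first identifies the fitting error with the penalty.

**Lemma 2.** Let $\lambda$ be small. At a $\lambda$-stationary point,
$$\|h_i\|\lesssim\rho,\qquad \|G_i\|,\|D_j\|\lesssim\lambda\rho,\qquad \|\beta\|\le\lambda^2,\qquad |b_j-b_k|\lesssim\rho^2, \tag{3}$$
and
$$\Phi\le\lambda\rho^2\le4\Phi+2\lambda,\qquad L\lesssim1. \tag{4}$$

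*Proof.* We have $\|h_i\|\le\sqrt s\,\rho$ and $\|\sum_iG_i\varphi_i^\top\|^2\ge s^{-1}\sum_i\|G_i\|^2$. Together with (1), this gives the first three bounds in (3).

For each class $k$ we have $\sum_ip_{ik}\ge1-\beta_k\ge1/2$, so some sample has $p_{ik}\ge1/(2n)$. For that sample $z_{ij}-z_{ik}\le\log(2n)$ for all $j$. This gives the last bound in (3).

By (2), $\Phi=\Phi_0+\langle b,\beta\rangle$, where
$$\Phi_0=\sum_j\langle w_j,D_j\rangle=\sum_i\langle h_i,G_i\rangle.$$
Since $\sum_j\beta_j=0$, (3) gives $|\langle b,\beta\rangle|\lesssim\lambda^2\rho^2$. By (1),
$$\langle U,\nabla_UJ\rangle+\langle W,\nabla_WJ\rangle=\lambda(\rho^2-1)-2\Phi_0,$$
and the left side has absolute value at most $\lambda^2\rho$. For small $\lambda$ we obtain $|2\Phi-\lambda(\rho^2-1)|\le\lambda\rho^2/2$, which gives the first part of (4). Finally, $L\le n\log K-\Phi\le n\log K+\lambda$. ∎

At an exact stationary point the same computation gives $\Phi=\Pi$, so the training objective equals the model risk. The next lemma uses the output bias. It shows that classes which are confused with one another have nearly equal weight vectors.

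**Lemma 3.** Let $\lambda$ be small. At a $\lambda$-stationary point,
$$\sum_{i,j}p_{ij}\|w_j-w_{y_i}\|\lesssim\lambda\rho .$$

*Proof.* Fix a class $k$ and put $\psi(w)=\|w-w_k\|$. This function is convex and 1-Lipschitz. If $y_i\ne k$, Jensen's inequality gives
$$\sum_jr_{ij}\psi(w_j)\le\psi(w_{y_i})-\psi\Big(\sum_jp_{ij}w_j\Big)\le\|G_i\|.$$
If $y_i=k$, the left side equals $-\sum_jp_{ij}\|w_j-w_k\|$. Summed over all $i$, the left sides give $\sum_j\beta_j\psi(w_j)\ge-2\sqrt K\lambda^2\rho$. Hence
$$\sum_{i:\,y_i=k}\sum_jp_{ij}\|w_j-w_k\|\le\sum_i\|G_i\|+2\sqrt K\lambda^2\rho .$$
Apply (3) and sum over $k$. ∎

**Theorem 1 (Bound on fitting error).** Let $\lambda$ be small. For an absolute constant $C$, every $\lambda$-stationary point satisfies
$$\Phi\le\lambda\rho^2\le
\begin{cases}(ns)^{C}\,\lambda\Lambda & \text{if } d=1,\\ (ns)^{CK}\,\lambda\Lambda & \text{for every } d.\end{cases}$$

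*Proof.* The first inequality is part of (4).

**General width.** For $\delta>0$, form a graph on the classes. Join two classes when a sample of one assigns probability greater than $\delta$ to the other.

Let $\kappa>1$, to be chosen below, and consider the $K+1$ thresholds $\lambda,\lambda\kappa,\dots,\lambda\kappa^K$. The partitions into connected components are nested and have between $1$ and $K$ parts. So there is a $\delta\in[\lambda,\lambda\kappa^{K-1}]$ for which the thresholds $\delta$ and $\kappa\delta$ give the same partition. Choose one class in each component, and let $\bar j$ be the chosen class in the component of $j$.

Suppose that $y_i=k$ and $p_{ij}>\kappa\delta$. Lemma 3 gives $\|w_j-w_k\|\lesssim\lambda\rho/(\kappa\delta)$. Since $p_{ij}\ge\lambda$ and $p_{ik}\ge e^{-L}$, we also have $|z_{ij}-z_{ik}|\lesssim\Lambda$. For any other sample $i'$, this logit difference changes by $\langle w_j-w_k,h_{i'}-h_i\rangle$. Adding these bounds along a path in the component gives, for all $i$ and $j$,
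$$\|w_j-w_{\bar j}\|\lesssim\frac{\lambda\rho}{\kappa\delta},\qquad |z_{ij}-z_{i\bar j}|\lesssim\Lambda+\frac{\lambda\rho^2}{\kappa\delta}. \tag{5}$$

Now split the fitting error:
$$\Phi=\sum_j\big[\langle w_j-w_{\bar j},D_j\rangle+(b_j-b_{\bar j})\beta_j\big]+\sum_{i,j}p_{ij}\big(z_{i\overline{y_i}}-z_{i\bar j}\big).$$
By (3), (5) and $\delta\ge\lambda$, the first sum is $\lesssim\lambda\rho^2(\kappa^{-1}+\lambda)$.

In the second sum, a term vanishes unless $j$ and $y_i$ lie in different components, and then $p_{ij}\le\delta$. We have $z_{iy_i}-z_{ij}\le\log(1/p_{ij})$. By (5) and Lemma 1, each such term is therefore $\lesssim\delta\Lambda+\lambda\rho^2/\kappa$.

With (4), we obtain
$$\lambda\rho^2\lesssim\delta\Lambda+\lambda\rho^2(\kappa^{-1}+\lambda).$$
The implied factor does not depend on $\kappa$. Take $\kappa$ to be a sufficiently large fixed power of $ns$. For small $\lambda$ the last term is absorbed into the left side, which leaves $\rho^2\lesssim\kappa^{K-1}\Lambda$.

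**Width one.** Order the classes so that $w_1\le\dots\le w_K$. Since $\sum_jD_j=0$,
$$\Phi_0=\sum_{k<K}a_k\sum_{j>k}D_j,\qquad a_k=w_{k+1}-w_k .$$
Fix $k$ with $a_k>0$. Put $R_i=\sum_{j>k}r_{ij}$ and $\delta=\sum_i|R_i|$. The $k$-th term is $T_k=a_k\sum_iR_ih_i$, and we bound it in two ways.

First, $|R_i|$ is the probability that sample $i$ assigns to the side of the cut that does not contain its label. Lemma 3 gives $a_k\delta\lesssim\lambda\rho$. With (3),
$$T_k\lesssim\lambda^2\rho^2/\delta. \tag{6}$$

Second, consider the log-odds of the cut,
$$F(h)=\log\sum_{j>k}e^{w_jh+b_j}-\log\sum_{j\le k}e^{w_jh+b_j}.$$
Its derivative is at least $a_k$, so $F$ has a unique zero $h^*$. The number $a_k(h-h^*)$ has the sign of $F(h)$ and absolute value at most $|F(h)|$.

If $R_i(h_i-h^*)>0$, then $|F(h_i)|=\log\frac{1-|R_i|}{|R_i|}$. In every case, therefore,
$$a_kR_i(h_i-h^*)\le|R_i|\log(1/|R_i|).$$
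Moreover, $a_k|h^*|\le|F(0)|\lesssim\rho^2$ and $|\sum_iR_i|\le\sqrt K\lambda^2$. By Lemma 1,
$$T_k\lesssim\delta\Lambda+\lambda\Lambda+\lambda^2\rho^2. \tag{7}$$

Since $\min(\lambda^2\rho^2/\delta,\ \delta\Lambda)\le\lambda\rho\sqrt\Lambda$, the bounds (4), (6) and (7) give
$$\lambda\rho^2\lesssim\lambda\rho\sqrt\Lambda+\lambda\Lambda+\lambda^2\rho^2 .$$
For small $\lambda$ this implies $\rho^2\lesssim\Lambda$. ∎

## 5 Bound on Empirical Risk

Theorem 1 uses only the gradient, so it also holds at saddle points that fit poorly. The Hessian rules these out.

**Lemma 4.** Let $\lambda$ be small. At a $\lambda$-stable point, $1-p_{iy_i}\lesssim\sqrt\lambda\,\rho^2$ for every $i$.

*Proof.* Fix $i$, put $k=y_i$, and take any unit vector $v\in\mathbb R^d$. There is a vector $\chi$ with $\langle\chi,\varphi_{i'}\rangle=\mathbf 1_{i'=i}$ and $\|\chi\|^2=(S^{-1})_{ii}\le s$. For $\alpha>0$, move along the direction
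$$\dot w_k=\alpha v,\qquad \dot U=\alpha^{-1}v\chi^\top .$$
The first derivatives of the logits are
$$\dot z_{i'j}=\alpha\mathbf 1_{j=k}\langle v,h_{i'}\rangle+\alpha^{-1}\mathbf 1_{i'=i}\langle v,w_j\rangle .$$
The only nonzero second derivative is $\ddot z_{ik}=2$. Hence
$$\ddot J=\sum_{i'}\operatorname{Var}_{j\sim p_{i'}}(\dot z_{i'j})-2(1-p_{ik})+\lambda\big(\alpha^2+\alpha^{-2}\|\chi\|^2\big).$$
The variances sum to at most
$$2\alpha^2\sum_{i'}\|h_{i'}\|^2+2\alpha^{-2}\sum_jp_{ij}\|w_j-w_k\|^2\lesssim\alpha^2\rho^2+\alpha^{-2}\lambda\rho^2,$$
where we used Lemma 3 and $\|w_j-w_k\|\le2\rho$. Stability gives $\ddot J\ge-\lambda(\alpha^2+\alpha^{-2}\|\chi\|^2)$. Take $\alpha^4=\lambda$. ∎

**Theorem 2 (Bound on empirical risk).** There is an absolute constant $C$ with the following property. Put $B=(ns)^C$ if $d=1$, and $B=(ns)^{CK}$ if $d\ge2$. If $\lambda\le1/B$, then every $\lambda$-stable point, and in particular every local minimum, satisfies
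$$p_{iy_i}\ge\tfrac34\quad\text{for all } i,\qquad L\le J\le B\lambda\log(1/\lambda).$$

*Proof.* For $C$ large enough, Theorem 1 and Lemma 4 give $p_{iy_i}\ge3/4$. Every margin is then at least $\log3$, so (2) gives $\Phi\ge\sum_i(1-p_{iy_i})$. Also $\ell_i\le\frac43(1-p_{iy_i})$. Therefore $J\le2\Phi+\lambda\rho^2\le3\lambda\rho^2$, and Theorem 1 finishes the proof. ∎

## 6 Lower Bounds on Empirical Risk

This section shows that Theorem 2 needs both its exponent and its bias. The two constructions use features of the form
$$\varphi_i=(x_i,\varepsilon f_i)\in\mathbb R^d\times\mathbb R^n,$$
where $f_1,\dots,f_n$ is the standard basis. Thus $S\succeq\varepsilon^2I$.

Write $U=(A\ \ N)$ with $A\in\mathbb R^{d\times d}$. If $A$ is invertible, then $h_i=A\tilde x_i$, where $\tilde x_i=x_i+\varepsilon A^{-1}Nf_i$. Since $\Pi\ge\lambda\|U\|\|W\|$,
$$\|\tilde x_i-x_i\|\le\frac{\varepsilon\,\Pi}{\lambda\,\|W\|\,\sigma_{\min}(A)}. \tag{8}$$
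So if the data force large weights in every direction, the penalty holds each $\tilde x_i$ close to $x_i$.

Adding a constant to all biases changes nothing, so we normalize $\sum_jb_j=0$.

**Lemma 5.** Every sublevel set $\{J\le J_0\}$ is compact. If a nonempty subset $\mathcal T$ is both closed and relatively open in it, then $\mathcal T$ contains a local minimum of $J$, and no continuous path within the sublevel set leaves $\mathcal T$.

*Proof.* The penalty bounds $U$ and $W$. Every class occurs, so the inequalities $\ell_i\le J_0$ bound all differences of biases. A minimizer of $J$ on $\mathcal T$ exists, and any nearby point with a smaller value would also lie in $\mathcal T$. The last claim follows from connectedness. ∎

### 6.1 With an output bias

**Theorem 3 (Lower bound with a bias).** Fix $d\ge2$. For all sufficiently large $K$ there is a data set with $n\le(3d+5)K$ and $s\le K^{2d+18}$ such that the following holds at $\lambda=(K-3)^{-K}$.

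1. At width $d$, some local minimum misclassifies at least $n/(3d+5)$ samples, although $\min J\le K^{-K/2}$.
2. At width one, every local minimum classifies all samples correctly.

*Proof.* Put $t=K-3$, so that $\lambda=t^{-t-3}$, and number the classes $0,\dots,t+2$. All estimates below hold for $t$ large in terms of $d$. Let $e_k$ be the standard basis vector of $\mathbb R^d$ whose index is congruent to $k$ modulo $d$. Put $c_k=(k+1)e_k$.

**The data.** Take $\varepsilon=t^{-d-9}$ and the following points $x_i$.

1. Class $0$ has the points $0$ and $-t^5e_a$ for $1\le a\le d$.
2. Each class $1\le k\le t$ has the points $c_k$ and $c_k-t^5e_a$, for all $1\le a\le d$ with $e_a\ne e_k$.
3. For $1\le k<t$, class $k+1$ has the point $x_k^+$ and class $k$ has the point $x_k^-$, where
$$x_k^+=c_k+\big(k+1+t^{-1}+t^{-2}\big)e_{k+1},$$
$$x_k^-=c_k-\tfrac12e_k+\big(k+1+\tfrac12t^{-1}-\tfrac12t^{-2}\big)e_{k+1}.$$
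4. The *twin classes* $t+1$ and $t+2$ each have $t$ copies of every point $q_0=c_{t+1}$ and $q_a=c_{t+1}-\frac12e_a$, for $1\le a\le d$.

Then $n\le(3d+5)t$, and $s=t^{2d+18}$ is admissible. Theorem 2 at width one gives statement 2. Padding a width-one minimizer with zeros gives the bound on $\min J$.

**A reference point.** Define scores
$$\zeta_0=0,\qquad \zeta_k(x)=t^k(\langle e_k,x\rangle-k)\quad(1\le k\le t+1),\qquad \zeta_{t+2}=\zeta_{t+1}.$$
At every sample, the score of its label exceeds every other score by at least $1/2$, apart from the tie between the twins. Indeed:

- At the points in item 1, all other scores are at most $-t$.
- At $x_k^+$ we have $(\zeta_k,\zeta_{k+1})=(t^k,\ t^k+t^{k-1})$.
- At $x_k^-$ we have $(\zeta_k,\zeta_{k+1})=\frac12(t^k,\ t^k-t^{k-1})$.
- At the points with index $k$ in items 2 and 3, and in item 4 with $k=t+1$, the label has score at least $t^k/2$. Classes below $k$ have score at most $3t^{k-1}$, and the higher classes not already mentioned have negative score.

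Realize the logits $t\zeta_k$, up to a common constant, with $A=t^{(t+2)/2}I$ and $N=0$. Then $\|W\|^2\le3t^{t+2}$ and $\Pi\le(d+3)/(2t)$. The loss is at most $L_0+nKe^{-t/2}$, where $L_0=2(d+1)t\log2$. Hence $J<L_0+\frac14$ at this point.

**The trap.** Let $\mathcal T$ be the set of points where
$$J\le L_0+\tfrac14,\qquad A\text{ is invertible},\qquad \|\tilde x_i-x_i\|\le t^{-3}\ \text{ for all } i.$$
It contains the reference point. Fix any point of $\mathcal T$.

*The twins are not separated.* Let $g$ be the difference of the two twin logits, viewed as an affine function of $\tilde x$. Put $\tau=\max_a|g(q_a)|$. Then $\|\nabla g\|\le4\sqrt d\,\tau$, so replacing $x_i$ by $\tilde x_i$ changes $g$ by at most $4\sqrt d\,t^{-3}\tau$. At a point $q_a$ attaining $\tau$, all $t$ copies of one twin class are therefore misclassified.

The loss of a twin sample is at least $\log(1+e^{\mp g})$, which is 1-Lipschitz in $g$. Also
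$$\log(1+e^{-g})+\log(1+e^g)=2\log2+2\log\cosh(g/2).$$
So the total loss of the twin samples is at least
$$L_0+t\Big(2\log\cosh(\tau/2)-8(d+1)\sqrt d\,t^{-3}\tau\Big)\ge L_0-\tfrac1{12}.$$
For the last step, use $2\log\cosh(\tau/2)\ge0.3\tau$ when $\tau\ge2$, and nonnegativity when $\tau<2$.

It follows that $\Pi\le1/3$ and that every other sample has loss at most $1/3$. All margins of those samples exceed $1/2$.

*The weights are large in every direction.* Put $u_k=A^\top(w_k-w_0)$. Take samples $i,i'$ with distinct labels $k,j\le t$. Adding their margins over each other's class cancels the biases and gives
$$\langle u_k-u_j,\ \tilde x_i-\tilde x_{i'}\rangle\ge1. \tag{9}$$
The pair $(c_1,0)$ gives $\|u_1\|\ge1/3$. The pairs $(c_k,-t^5e_a)$ give
$$\langle u_k,e_a\rangle\ge-(t+2)t^{-5}\|u_k\|\quad\text{for all } a.$$
The pairs $(c_k-t^5e_a,0)$ give the corresponding upper bound when $e_a\ne e_k$. Thus $u_k/\|u_k\|$ lies within $t^{-3}$ of $e_k$.

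Now apply (9) to the pair $(x_k^+,x_k^-)$, whose difference is $\frac12e_k+\frac{1+3/t}{2t}e_{k+1}$. We obtain
$$\|u_{k+1}\|\Big(\frac{1+3/t}{2t}+3t^{-3}\Big)\ge\|u_k\|\Big(\frac12-3t^{-3}\Big).$$
Hence $\|u_{k+1}\|\ge(t-4)\|u_k\|$, and so $\|u_k\|\ge t^{k-2}$ for $1\le k\le t$.

For a unit vector $x$, choose $k$ with $t-d<k\le t$ and $|\langle e_k,x\rangle|\ge d^{-1/2}$. Then
$$\sqrt2\,\|W\|\,\|Ax\|\ge|\langle u_k,x\rangle|\ge\frac{t^{t-d-1}}{2\sqrt d}.$$
Therefore $\|W\|\sigma_{\min}(A)\ge t^{t-d-2}$.

*The trap is closed and relatively open.* Since $W$ is bounded on the sublevel set, $\sigma_{\min}(A)$ is bounded away from zero on $\mathcal T$. So $\mathcal T$ is closed. By (8), every point of $\mathcal T$ satisfies
$$\|\tilde x_i-x_i\|\le\varepsilon t^{d+5}=t^{-4}<t^{-3},$$
so $\mathcal T$ is relatively open. Lemma 5 gives a local minimum in $\mathcal T$, and it misclassifies at least $t$ samples. ∎

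For data with $n$ and $s$ bounded by sufficiently large fixed powers of $K$, Theorems 2 and 3 determine the worst-case threshold at fixed width $d\ge2$. It is $K^{-\Theta(K)}$.

### 6.2 Without an output bias

Width $K-1$ places no restriction on a softmax, and a bias-free output of width one can predict at most two classes. The next theorem covers every width in between.

**Theorem 4 (Lower bound without a bias).** Let $2\le d\le K-2$ and $R\ge1$. There is a data set with linearly independent features, consisting of $R$ samples of a class $*$ and $d^2+K-2$ other samples, with the following property. For all sufficiently small $\lambda$, the bias-free objective has a local minimum at which $w_*$ lies in the interior of the convex hull of the other weight vectors. At this minimum, class $*$ is not predicted for any input, and $L\ge R\log2$. In contrast, $\min J\to0$ as $\lambda\to0$.

*Proof.* For the last claim, place the $w_k$ at equal angles on a circle of radius $\lambda^{-1/4}$. By linear independence we can choose $U$ so that $h_i=w_{y_i}$. Then $J\to0$.

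Put $C_0=2KR$ and $E=C_0\Lambda\sqrt\lambda$. We will choose $\gamma>0$ small in terms of $d$ and $C_0$, then $\varepsilon>0$ small, and finally $\lambda$ small.

**The data.** Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex, so that $\langle v_j,v_l\rangle=-1/d$ for $j\ne l$.

1. For distinct $j,l\in\{0,\dots,d\}$, class $j$ has the point $x_{jl}=-v_l+\gamma v_j$. Among the vertices, $v_j$ uniquely maximizes $\langle x_{jl},\cdot\rangle$.
2. Class $*$ has $R$ copies of the point $0$.
3. Each of the remaining $K-d-2$ classes $k$ has one point $\omega_k$. The $\omega_k$ are distinct unit vectors close to $-v_0$. For these classes put $v_k=-v_0/d+\delta\omega_k$.

The vector $-v_0/d$ is the centroid of $v_1,\dots,v_d$. Choose $\delta\in(0,1/d)$ small, and then choose the $\omega_k$ close enough to $-v_0$. Every point in items 1 and 3 then has its inner product with the vectors $v_k$ uniquely maximized at its own label. For the classes in item 3 we also have $\|v_k\|\le1$ and $\langle v_k,v_0\rangle\le0$.

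**A reference point.** Let $\sigma=\Lambda/\sqrt\lambda$, and take
$$A=\sqrt\sigma\,I,\qquad w_k=\sqrt\sigma\,v_k\quad(k\ne*),\qquad w_*=(1-d\sqrt\lambda)\,w_0 .$$
Choose $N$ so that $h_i=\Lambda v_0/\sqrt\sigma$ on the samples of class $*$, and set its other columns to zero.

Each sample of class $*$ has loss at most $d\Lambda\sqrt\lambda+\log(2+K\lambda)$. The samples of class $0$ have margin at least $\Lambda$ over class $*$. Every other margin of a sample outside class $*$ is at least a fixed positive multiple of $\sigma$. The penalty is at most $(\frac{d+K}2+o(1))\Lambda\sqrt\lambda$. Hence $J<R\log2+E$ for small $\lambda$.

**The trap.** Let $\mathcal T$ be the set of points where
$$J\le R\log2+E,\quad A\text{ is invertible},\quad \|\tilde x_{jl}-x_{jl}\|\le\gamma\ \text{ for all } j\ne l,\quad w_*\in\operatorname{conv}(w_0,\dots,w_d).$$
It contains the reference point. Fix any point of $\mathcal T$ and write $w_*=\sum_j\mu_jw_j$, where $\mu$ is a probability vector on $\{0,\dots,d\}$.

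*An entropy bound.* Consider the distribution with mass $1/2$ on class $*$ and mass $\mu_j/2$ on class $j$. Its mean weight vector is $w_*$. By Gibbs' inequality, every sample of class $*$ has loss at least the entropy of this distribution, which is $\log2+H(\mu)/2$. Consequently,
$$\tfrac12H(\mu)+\sum_{j\ne l}\ell_{jl}+\Pi\le E, \tag{10}$$
where $\ell_{jl}$ is the loss at $x_{jl}$.

Take $\lambda$ so small that $e^E-1\le2E\le\lambda^{1/3}$. Then all margins of the samples $x_{jl}$ are at least $\Lambda/3$.

Let $\mu_a$ be the largest coordinate of $\mu$, and put $\xi=1-\mu_a$. We have $H(\mu)\ge\xi$ and $H(\mu)\ge\xi\log(1/\xi)$. The first bound gives $\xi\le\lambda^{1/3}$, and the second then gives
$$\xi\le6C_0\sqrt\lambda. \tag{11}$$

*The simplex keeps its shape.* Put $u_j=A^\top w_j$, and let $\Delta$ be the diameter of $\{u_0,\dots,u_d\}$. By (10),
$$0<\Delta\le\sqrt2\,\|A\|\|W\|\le\sqrt2\,C_0\Lambda/\sqrt\lambda. \tag{12}$$
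Let $j,k,l\in\{0,\dots,d\}$ be distinct. The points $\tilde x_{jl}$ and $\tilde x_{kl}$ lie within $2\gamma$ of $-v_l$. The linear form $\langle u_j-u_k,\cdot\rangle$ is positive at the first and negative at the second. Therefore
$$|\langle u_j-u_k,v_l\rangle|\le2\gamma\Delta,\qquad \langle u_j-u_k,\tilde x_{jl}\rangle\le4\gamma\Delta. \tag{13}$$

Consider the linear map that sends $(u_0,\dots,u_d)$ to the numbers $\langle u_j-u_k,v_l\rangle$. On its kernel, each $u_j-u_k$ is a multiple of $v_j-v_k$. Summing around triangles shows that all these multiples agree. So the kernel consists of the tuples $(u+\alpha v_j)_j$.

By (13) and finite dimensionality, $u_j=u+\alpha v_j+O_d(\gamma\Delta)$ for some $u$ and $\alpha$. For small $\gamma$ this forces $|\alpha|\ge\Delta/4$. The set $\{u_j\}$ then has width at least a positive multiple of $\Delta$ in every direction. In particular $w_0,\dots,w_d$ are affinely independent, and for some $c=c(d)>0$,
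$$\|W\|\,\sigma_{\min}(A)\ge c\Delta. \tag{14}$$

*Class $*$ stays inside.* For $l\ne a$, consider the margin of $x_{al}$ over class $*$. By (13) and $\|\tilde x_{al}\|\le2$,
$$\frac\Lambda3\le\sum_{k\ne a}\mu_k\langle u_a-u_k,\tilde x_{al}\rangle\le2\mu_l\Delta+4\gamma\xi\Delta .$$
By (11) and (12), the last term is at most $34\gamma C_0^2\Lambda$. Choose $\gamma$ so that this is at most $\Lambda/6$. Then
$$\mu_l\Delta\ge\Lambda/12\qquad\text{for every } l\ne a.$$
So every coordinate of $\mu$ is positive, and $w_*$ lies in the interior of the simplex.

*The trap is closed and relatively open.* Since $\mu_l\le\xi$, (11) gives $\Delta\ge\Lambda/(72C_0\sqrt\lambda)$. By (14), $\sigma_{\min}(A)$ is bounded away from zero on $\mathcal T$, so $\mathcal T$ is closed. By (8), (10) and (14),
$$\|\tilde x_{jl}-x_{jl}\|\le72\,\varepsilon C_0^2/c .$$
Choose $\varepsilon$ so that this is less than $\gamma$. The last three conditions defining $\mathcal T$ then hold in a neighbourhood of every point of $\mathcal T$. Lemma 5 gives the required local minimum. ∎

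## 7 Application to Deep Learning

### 7.1 Overparameterization without a pyramid

The features $\varphi_i$ may be produced by arbitrary trainable layers.

**Corollary 1.** Consider any network that ends in a linear bottleneck and a softmax layer with an unpenalized bias. Train it on $J$ plus any penalty on the lower layers. At a local minimum, suppose that the features entering the bottleneck satisfy $s^{-1}I\preceq S\preceq sI$ and that $\lambda\le1/B$, with $B$ as in Theorem 2. Then every training sample is classified correctly.

*Proof.* With the lower layers held fixed, the point is a local minimum in $(U,W,b)$. Apply Theorem 2. ∎

As in [3], the hypothesis concerns the wide layer at the point in question. No relation between $d$ and $K$ is required.

### 7.2 Non-convex optimization

We use two published facts.

- Let $J$ be real analytic. A bounded sequence of fixed-step gradient iterates converges if each step lowers $J$ by at least a fixed positive multiple of $\|\nabla J\|^2$ [18, Theorem 3.2].
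- Let a $C^1$ map of an open set into itself have an everywhere invertible Jacobian. Then the initial points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set [19, Theorem 2].

**Corollary 2.** Fix the features and $J_0>0$, and let $\lambda\le1/B$. There is a number $\Gamma$, polynomial in $n$, $s$, $J_0$ and $1/\lambda$, with the following properties.

1. From almost every point of $\{J<J_0\}$, gradient descent with a fixed step $\eta<1/\Gamma$ converges to a point that classifies all samples correctly.
2. From every such point, gradient steps and negative-curvature steps reach a correct classifier in at most $3J_0\Gamma^2\lambda^{-4}$ steps. For $d=1$ and $\lambda=1/B$, this is polynomial in $n$, $s$ and $J_0$.

*Proof.* Let $\Gamma\ge1$ bound the first three derivatives of $J$ on the unit neighbourhood of $\{J\le J_0\}$. A polynomial bound exists because the logits are quadratic in the parameters, the penalty bounds $U$ and $W$, and log-sum-exp has bounded derivatives.

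A gradient step lowers $J$ by at least $\frac\eta2\|\nabla J\|^2$, preserves $\sum_jb_j$, and has an invertible Jacobian. The iterates are bounded by Lemma 5. By the two facts above, they converge from almost every start to a stationary point with positive semidefinite Hessian. Theorem 2 gives statement 1.

For statement 2 we use the usual descent estimates, as in [20]. If $\|\nabla J\|>\lambda^2$, a gradient step with step size $1/\Gamma$ lowers $J$ by at least $\lambda^4/(2\Gamma)$. If the Hessian has an eigenvalue below $-\lambda$, move a distance $\lambda/\Gamma$ along its eigenvector, in the direction that does not increase $J$ to first order. This lowers $J$ by at least $\lambda^3/(3\Gamma^2)$. When neither step applies, the point is $\lambda$-stable and Theorem 2 applies. ∎

Independent features can of course be fitted directly by linear algebra. The content of Corollary 2 is that general-purpose local search also succeeds.

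### 7.3 Output bias and unreachable classes

Language-model heads often omit the output bias. Theorem 4 shows that such a head can be trapped with a class that it never predicts, even if that class accounts for 99% of the training set. The trap has nonempty interior, and by Lemma 5 gradient flow cannot leave it. On the same data, Theorem 2 shows that adding a bias removes every such minimum once $\lambda$ is small. Stationarity in the bias makes the predicted class frequencies match the true ones, and Lemma 3 rests on this property.

## 8 Conclusion

Bounding the fitting error through the back-propagated gradient extends the landscape guarantee for wide networks to a softmax bottleneck of any width, provided that the output layer has an unpenalized bias. The admissible weight decay is inverse-polynomial at width one and $K^{-\Theta(K)}$ in the worst case at every larger fixed width. Without the bias, bad local minima can persist under arbitrarily weak weight decay.

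The results concern the training objective, hard labels and a single linear bottleneck. The counterexamples are worst-case constructions, and we do not claim that random initialization reaches them. Soft labels and normalization layers are natural next cases.

## References

[1] Qi, B.: Error bounds of supervised classification from information-theoretic perspective. arXiv:2406.04567 (2024)

[2] Gori, M., Tesi, A.: On the problem of local minima in backpropagation. IEEE Trans. Pattern Anal. Mach. Intell. 14, 76–86 (1992)

[3] Nguyen, Q., Hein, M.: The loss surface of deep and wide neural networks. ICML (2017)

[4] Nguyen, Q.: On connected sublevel sets in deep learning. ICML (2019)

[5] Nguyen, Q., Mondelli, M.: Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS (2020)

[6] Yang, Z., Dai, Z., Salakhutdinov, R., Cohen, W.W.: Breaking the softmax bottleneck: a high-rank RNN language model. ICLR (2018)

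[7] Godey, N., Artzi, Y.: Lost in backpropagation: the LM head is a gradient bottleneck. arXiv:2603.10145 (2026)

[8] Baldi, P., Hornik, K.: Neural networks and principal component analysis: learning from examples without local minima. Neural Networks 2, 53–58 (1989)

[9] Laurent, T., von Brecht, J.: Deep linear networks with arbitrary loss: all local minima are global. ICML (2018)

[10] Trager, M., Kohn, K., Bruna, J.: Pure and spurious critical points: a geometric study of linear networks. ICLR (2020)

[11] Zhu, Z., Ding, T., Zhou, J., Li, X., You, C., Sulam, J., Qu, Q.: A geometric analysis of neural collapse with unconstrained features. NeurIPS (2021)

[12] Geometric analysis of unconstrained feature models with $d=K$. arXiv:2407.10702 (2024)

[13] Jiang, J., Zhou, J., Wang, P., Qu, Q., Mixon, D., You, C., Zhu, Z.: Generalized neural collapse for a large number of classes. arXiv:2310.05351 (2023)

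[14] Alcala, J., Andreeva, R., Kobzar, V.A., Mixon, D.G., Na, S., Sule, S., Xie, Y.: Neural collapse in the orthoplex regime. arXiv:2603.20587 (2026)

[15] Demeter, D., Kimmel, G., Downey, D.: Stolen probability: a structural weakness of neural language models. ACL (2020)

[16] Grivas, A., Bogoychev, N., Lopez, A.: Low-rank softmax can have unargmaxable classes in theory but rarely in practice. ACL (2022)

[17] Håstad, J.: On the size of weights for threshold gates. SIAM J. Discrete Math. 7, 484–492 (1994)

[18] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 531–547 (2005)

[19] Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. 176, 311–337 (2019)

[20] Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. 108, 177–205 (2006)
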